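# Stability, optimism & long-term payoffs in matching markets with bandit learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who compete for jobs or clients find out what their options are worth by trying them. A platform that matches them also decides who pays whom, and classical theory says that stability leaves it a wide choice: any payoff vector in the core will do. We show that learning removes this choice. Suppose that agents report upper confidence bounds and may negotiate transfers. In every market with unequal sides, the payoffs under all stable, budget-balanced platforms converge almost surely to the same point of the core, which minimizes a weighted sum of inverse slacks. With equal sides, only a uniform payment from one side to the other remains free. We determine the platform's residual influence up to iterated logarithms, and we find the exact subsidy it must pay to reach any other point of the core.

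## 1 INTRODUCTION

A freelancer who joins an online labor market does not know which clients will suit her, and the clients do not know which freelancers will suit them. Both sides learn by working together. After many engagements, the freelancer cares about whom she ends up with, but she cares at least as much about what she ends up being paid. What determines that amount?

Cen and Shah (2022) ask how competition shapes the long-term outcomes of individuals who learn. They are concerned that a platform may use stability as a reason to treat some agents well and others poorly. Their remedy is a fixed rule for costs and transfers under which the stable matching is unique. The rule binds everyone, including pairs who consider leaving.

**Negotiable transfers.** A pair that leaves can usually set its own price. The stable payoffs then form the *core* of Shapley and Shubik (1971). This polytope can be so wide that an agent receives nothing at one end and the whole value of her match at the other. Jagadeesan et al. (2021) show that optimistic learning approaches the core, but their guarantees do not distinguish among its points. The platform therefore appears free to pick winners.

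**Our focus.** We show that it is not. An optimistic learner slowly raises her estimate of each partner she is not trying, until that partner becomes a binding outside option. Eventually all outside options bind at once, and the core of the *reported* market shrinks to a point, although the true core stays wide.

**Contributions.** Section 4 gives three results.

1. We identify the limiting payoffs of every stable, budget-balanced platform in every market (Theorem 1). They minimize an explicit convex function over the core.
2. In almost every market with unequal sides, such a platform can change a matched agent's cumulative payoff by $T/(\log T)^{1+o(1)}$ and no more. Chance acts on the larger scale $T/\sqrt{\log T}$ (Theorem 2).
3. To steer payoffs to another core point $y$, a total subsidy of $(\Gamma(y)+o(1))\log T$ is necessary and sufficient, where $\Gamma(y)$ is the value of a convex program (Theorem 3).

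Section 5 draws the consequences for individuals. Every matched agent on the long side has linear optimal regret, even when the platform favors that side at every step. Optimism acts as bargaining power, and a lone learner on the short side of an otherwise informed market receives her best core payoff.

## 2 RELATED WORK

**Matching markets with bandit learners.** The model goes back to Das and Kamenica (2005) and Liu et al. (2020). We follow Cen and Shah (2022) in requiring stability with respect to upper confidence bounds (UCBs) at every step. Without that requirement and without transfers, Kong and Li (2023) obtain logarithmic optimal regret for one side. Xu et al. (2026) describe how logarithmic regret can be divided among agents in serial dictatorships. We study the division of the surplus itself, which is of order $T$.

**Learning with transfers.** Our notion of stability is the one used by Jagadeesan et al. (2021). Their algorithm selects a stable outcome for the UCBs, and they measure instability by the subsidy needed to remove it. Basu and Sankararaman (2022) bound individual regret in double auctions under one price rule. Kandasamy et al. (2023) show that learning VCG payments requires exploring inefficient outcomes, at a cost of order $T^{2/3}$. These works do not determine which payoffs a stable platform can reach.

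**Selection within the core.** Rochford (1984) selects core points through pairwise bargaining. Nax and Pradelski (2015) and Klaus and Newton (2016) study selection by perturbed adjustment processes, in which match values are not estimated from noisy samples. Ashlagi et al. (2017) and Hassidim and Romm (2015) show that large random unbalanced markets have small cores. Our market is fixed and arbitrary.

**Exact behavior of UCB.** For a single learner, UCB equalizes the indices of the arms, which determines the sample counts (Kalvit and Zeevi, 2021; Fan and Glynn, 2022; Han et al., 2024). With one provider, our limits for reports and counts reduce to this fact. In general, equalization leaves a continuum of candidates, and the task is to find which one occurs. The function that decides is the inverse barrier of Carroll (1961). The construction in Theorem 3 uses the familiar idea of tracking an estimated exploration schedule (Combes et al., 2017).

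## 3 PROBLEM STATEMENT

### 3.1 Setup

There are $N$ users $\mathcal U$ and $L\le N$ providers $\mathcal P$. Let $E=\mathcal U\times\mathcal P$. A *matching* is a set $M\subseteq E$ of disjoint pairs. For $v\in\mathbb R^E$, write $v(M)=\sum_{e\in M}v_e$ and $W(v)=\max_M v(M)$.

Agent $a$ has mean reward $\mu(a,a')\in\mathbb R$ with partner $a'$, net of any fixed cost, and reward $0$ when alone. The value of $e=(u,p)$ is $w_e=\mu(u,p)+\mu(p,u)$. Let $\Delta(M)=W(w)-w(M)$, and call $M$ *optimal* if $\Delta(M)=0$.

**Bandit learners.** Each pair has an i.i.d. sequence of rewards with these means, independent of the other pairs' sequences. Each match reveals the next entry. Let $n_e(t)\ge1$ be the number of samples of $e$ before step $t$. For the pair $e$ formed by $a$ and $a'$, agent $a$ reports
$$\nu_t(a,a')=\hat\mu_t(a,a')+\beta_a\sqrt{\log t/n_e(t)} .$$
A *learner* has $\beta_a>0$ and uses her sample mean $\hat\mu_t$. An *informed* agent has $\beta_a=0$ and $\hat\mu_t=\mu$. Cen and Shah take $\beta_a=\sqrt{2\sigma^2\alpha}$ for all $a$. Adding the two reports on $e=(u,p)$ gives
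$$\nu_t(e)=\hat w_t(e)+b_t(e),\qquad b_t(e)=\beta_e\sqrt{\log t/n_e(t)},\qquad \beta_e=\beta_u+\beta_p .$$
We say that *all pairs learn* if $\beta_e>0$ for every $e$. This covers both one-sided and two-sided learning.

**Matching process.** At step $t$, the platform sees the reports and chooses a matching $M_t$. It also chooses a net payment $\pi_t(a)\in\mathbb R$ to each agent, which combines costs and transfers. The reported payoff and the true average payoff are
$$y_t(a)=\nu_t(a,M_t(a))+\pi_t(a),\qquad \bar U_T(a)=\frac1T\sum_{t\le T}\big[\mu(a,M_t(a))+\pi_t(a)\big],$$
where $\nu_t$ and $\mu$ are zero for an unmatched agent. The platform may use the entire history in any way.

### 3.2 Desiderata

***(a) Stability.*** No agent should wish to leave, alone or with a partner at any price.

**Definition 1.** A platform is *stable* if $y_t\ge0$ and $y_t(u)+y_t(p)\ge\nu_t(e)$ for all $t$ and all $e=(u,p)$.

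***(b) Low subsidy.*** The subsidy is $S_t=\sum_a\pi_t(a)$, with total $B_T=\sum_{t\le T}S_t$. Stability implies
$$S_t=\sum_ay_t(a)-\nu_t(M_t)\ \ge\ W(\nu_t)-\nu_t(M_t)\ \ge\ 0. \tag{1}$$
A platform is *budget-balanced* if $S_t=0$ for all $t$. Define
$$\mathrm{Core}(v)=\Big\{y\ge0:\ y_u+y_p\ge v_{(u,p)}\ \ \forall (u,p),\ \ \sum_ay_a=W(v)\Big\}.$$
This set is nonempty. It has a *user-optimal* point, which is best for all users and worst for all providers, and a *provider-optimal* point with the reverse property (Shapley and Shubik, 1971). A platform is stable and budget-balanced exactly when $M_t$ maximizes $\nu_t$ and $y_t\in\mathrm{Core}(\nu_t)$ at every step.

***(c) Low regret.*** Agent $a$'s *optimal regret* is $T\big(\max_{y\in\mathrm{Core}(w)}y_a-\bar U_T(a)\big)$.

***(d) High social welfare.*** The *welfare regret* is $R_T=\sum_{t<T}\Delta(M_t)$.

## 4 MAIN RESULTS

We first identify the long-term payoffs, and then measure how far a platform can move them. The proofs are in the Appendix.

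**The selected payoffs.** The *slack* of $e=(u,p)$ at $y$ is $d_e(y)=y_u+y_p-w_e$. Let $F$ be the set of pairs that contain a learner and belong to no optimal matching. Define
$$J(y)=\sum_{e\in F}\frac{\beta_e^2}{d_e(y)},\qquad J^*=\min_{\mathrm{Core}(w)}J,\qquad Y^*=\operatorname*{arg\,min}_{\mathrm{Core}(w)}J .$$
By Lemma A.1, each $e\in F$ has the same slack $\delta_e>0$ at all points of $Y^*$. Put $\delta_e=0$ for $e\notin F$.

**Theorem 1.** *In every market, the following hold almost surely for every stable platform with $B_T=o(\log T)$.*

*(a) The distance from $\bar U_T$ to $Y^*$ tends to zero. Under budget balance, so does the distance from $y_t$ to $Y^*$.*

*(b) $\nu_t\to w+\delta$, and $\mathrm{Core}(\nu_t)\to Y^*$ in Hausdorff distance.*

*(c) $n_e(T)/\log T\to\beta_e^2/\delta_e^2$ for each $e\in F$, and $R_T/\log T\to J^*$.*

*If all pairs learn and $N>L$, then $Y^*$ is a single point $y^*=y^*(w)$. If all pairs learn and $N=L$, any two points of $Y^*$ differ by a constant added to all users and subtracted from all providers.*

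The theorem allows ties and needs only finite means. Its probability-one event depends only on the reward sequences, so it covers even a platform that knows all future rewards.

The collapse of the core does not depend on the square root. Each learner may use a bonus $g_a(n_e(t)/\log t)$, where $g_a$ is any decreasing bijection of $(0,\infty)$. Parts (a) and (b) then hold with $\beta_e^2/d$ replaced by $\int_d^1(g_u+g_p)^{-1}$, the integral of the inverse function. We prove them in this form.

**Residual influence.** The next result says that all stable, budget-balanced platforms apply nearly the same rule to the agents' estimates.

**Theorem 2.** *Suppose that $N>L$, all pairs learn, and rewards are sub-Gaussian. For Lebesgue-almost every $w$, the following hold for stable, budget-balanced platforms.*

*(a) Almost surely, both $y_T$ and $\bar U_T$ equal $y^*(\hat w_T)+O(\log\log T/\log T)$.*

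*(b) On the same reward sequences, the average payoffs under any two such platforms differ by $O(\log\log T/\log T)$ almost surely. Under the user-optimal and provider-optimal platforms with the same matchings, they almost surely differ by $\Omega\big(1/(\log T\log\log T)\big)$ for every agent in the optimal matching.*

*(c) $\sqrt{\log T}\,(\bar U_T-y^*)$ converges in distribution to a centered Gaussian vector that does not depend on the platform. If each pair's total reward has positive variance, the limit has positive variance for every matched agent such that she and her partner both receive positive payoffs at $y^*$.*

**The price of favoritism.** A platform can regain its discretion by paying agents to try matches they would otherwise decline. The extra samples deflate their outside options. Suppose that the optimal matching $M^*$ is unique and all pairs learn, so that $F=E\setminus M^*$. For $\lambda=(\lambda_M)_{M\ne M^*}\ge0$, let $x_e(\lambda)=\sum_{M\ni e}\lambda_M$. For $y\in\mathrm{Core}(w)$, define
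$$\Gamma(y)=\min_{\lambda\ge0}\Big\{\sum_M\lambda_M\Delta(M)-\sum_{e\in F}\beta_e\sqrt{x_e(\lambda)}\ :\ x_e(\lambda)\ge\frac{\beta_e^2}{d_e(y)^2}\ \ \forall e\in F\Big\}, \tag{2}$$
with $\Gamma(y)=\infty$ if some $e\in F$ has zero slack.

**Theorem 3.** *Suppose that the optimal matching is unique and all pairs learn. Let $y\in\mathrm{Core}(w)$.*

*(a) Almost surely, every stable platform with $\bar U_T\to y$ has $\limsup_T B_T/\log T\ge\Gamma(y)$.*

*(b) Let $f$ be a continuous rule with $f(v)\in\mathrm{Core}(v)$ for all $v$. There is a stable platform, which knows the $\beta_a$ but not $w$, such that $\bar U_T\to f(w)$ and $B_T/\log T\to\Gamma(f(w))$ almost surely whenever $\Gamma(f(w))<\infty$.*

*(c) $\Gamma(y)\ge J(y)-J^*$, and $\Gamma(y)=0$ if and only if $y\in Y^*$.*

Part (b) covers every $y$ of finite price, since $f(v)$ can be the point of $\mathrm{Core}(v)$ nearest to $y$. In particular, the condition $B_T=o(\log T)$ in Theorem 1 cannot be relaxed to $O(\log T)$.

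## 5 EXAMPLE SETTINGS

### 5.1 Favoring the users

Consider one provider and two users, with values $w_1>w_2>0$ and $\Delta=w_1-w_2$. The core gives the first user any amount $z\in[0,\Delta]$, and a second-price auction with informed bidders gives her $\Delta$. With learners, $J=\beta^2/(\Delta-z)$, where $\beta$ belongs to the second pair. Hence she receives nothing in the long run. By (2), leaving her $z$ has price $\Gamma=\beta^2z/(\Delta-z)^2$.

The long side loses in the same way in general.

**Proposition 4.** *Suppose that $N>L$, $w\ge0$, all pairs learn, and the optimal matching is unique. Almost surely, under every stable platform with $B_T=o(\log T)$, every user in that matching has optimal regret $\Theta(T)$. At least one of them has $\bar U_T(u)\to0$.*

Liu et al. (2020) find linear optimal regret in particular markets without transfers. With negotiable transfers, it occurs in all of the markets above, whatever the platform prefers. This does not contradict Cen and Shah (2022), whose deviating pairs and benchmark both obey a fixed transfer rule.

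### 5.2 Balanced exploration

Suppose that $M^*$ is unique, all pairs learn, and both members of $(u,p)\in M^*$ have positive payoffs. The first-order condition for $J$ reads
$$\sum_{p'\ne p}\frac{\beta_{up'}^2}{\delta_{up'}^2}=\sum_{u'\ne u}\frac{\beta_{u'p}^2}{\delta_{u'p}^2}.$$
By Theorem 1(c), the transfer settles where the two partners spend equally much time trying others. This resembles Rochford's (1984) bargaining condition, but it weighs all outside options instead of only the best one.

For example, take equal $\beta_e$ and
$$w=\begin{pmatrix}30&8\\5&10\\0&0\end{pmatrix},$$
with users as rows. The core gives user 1 anything from $0$ to $30$. Learning gives the users $(10,0,0)$ and the providers $(20,10)$. Indeed, the slacks are $\delta_{12}=12$, $\delta_{21}=15$, $\delta_{31}=20$ and $\delta_{32}=10$. The first pair is balanced because $12^{-2}=15^{-2}+20^{-2}$. User 2 is held at zero because $15^{-2}<12^{-2}+10^{-2}$.

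### 5.3 Learners among informed agents

One might expect those who lack information to be at a disadvantage. In the long run, the opposite can hold.

**Proposition 5.** *Let $N>L$.*

*(a) If all pairs learn, then $y^*_a$ is nondecreasing in $\beta_a$ for every agent $a$.*

*(b) If a provider $p$ is the only learner, then every point of $Y^*$ gives $p$ her largest payoff in $\mathrm{Core}(w)$.*

Thus the user-optimal platform gives $p$ her worst core payoff if everyone is informed, and her best one if she alone must learn.

## 6 DISCUSSION

**Summary.** When optimistic learners can negotiate, stability determines their long-term payoffs, up to a uniform payment when the sides are equal. These payoffs depend on the match values and on how strongly each agent explores.

**Proof intuition.** Every pair with a learner is tried infinitely often. If the reports converge, each such pair must therefore lie in a best matching of the limit, so all of their stability constraints bind. To prove convergence, we use a nonnegative potential that vanishes at the predicted sample counts. To first order, a match raises it by at most the subsidy paid. The growth of $\log t$ does not raise it either, because $y^*$ minimizes $J$.

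**Takeaways for matching platforms.** A policy of always choosing the stable prices most favorable to one side does little for that side in a market with unequal sides. Paying for exploration has a lasting effect, and Theorem 3 gives its exact cost.

**Future work.** Our results are asymptotic for a fixed market, and Theorem 2 shows that convergence is slow. They concern agents who follow their learning rule and whose bonus grows with the current time. We leave open fixed-horizon bonuses, posterior sampling, strategic choice of $\beta_a$, and transfers with pair-specific proportional losses.

# APPENDIX

## A PRELIMINARY RESULTS

**Conventions.** Write $s_t=\log t$. We work on the probability-one event that the sample means of all reward sequences converge to their means. Constants $c,C>0$ may depend on the market, the platform and the sample path, but not on time.

In Appendices A and B, the bonus is $b_t(e)=g_e(n_e(t)/s_t)$. Here $g_e$ is a decreasing bijection of $(0,\infty)$ if $e$ contains a learner, and zero otherwise. For $e\in F$, let $\Phi_e$ be an antiderivative of $-g_e^{-1}$, extended to $0$ by its limit. It is strictly convex and strictly decreasing, and its slope tends to $-\infty$ at $0$. Put $J(y)=\sum_F\Phi_e(d_e(y))$. For UCB, $g_e(x)=\beta_e/\sqrt x$ and $\Phi_e(d)=\beta_e^2/d$.

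We use two facts throughout. First, the definition of the core gives
$$\sum_{e\in M}d_e(y)\le\Delta(M)\qquad\text{for all }y\in\mathrm{Core}(w)\text{ and all }M. \tag{3}$$
Second, by Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. The constant depends only on the constraint matrix. Hence, if $y\ge0$ and $y_u+y_p\ge v_{(u,p)}$ for all pairs, then for every $v'$,
$$\operatorname{dist}(y,\mathrm{Core}(v'))\le C\Big(\sum_ay_a-W(v)+|v-v'|\Big). \tag{4}$$
In particular, $\mathrm{Core}(\cdot)$ is Lipschitz in Hausdorff distance.

**Lemma A.1.**

*(i) $Y^*$ is nonempty and convex, and each $e\in F$ has a constant slack $\delta_e>0$ on it.*

*(ii) If $b\ge0$ and $W(w+b)=W(w)$, then $b$ vanishes on every optimal matching and $\sum_F\Phi_e(b_e)\ge J^*$.*

*(iii) $\mathrm{Core}(w+\delta)=Y^*$.*

*(iv) The last two sentences of Theorem 1 hold.*

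*Proof.* For $b$ as in (ii), any $y\in\mathrm{Core}(w+b)$ lies in $\mathrm{Core}(w)$ and has $d(y)\ge b$. With (3) and the monotonicity of $\Phi_e$, this gives (ii).

For small $\varepsilon>0$, the vector $b=\varepsilon\mathbf 1_F$ qualifies. So some core point $y^\circ$ has positive slack on all of $F$. The convex, lower semicontinuous function $J$ therefore attains a finite minimum on the compact core. A minimizer has no zero slack on $F$, since otherwise $J$ would be infinite there or would have derivative $-\infty$ toward $y^\circ$. Strict convexity makes the slacks on $F$ unique. This proves (i).

By (3), $W(w+\delta)=W(w)$. Thus $\mathrm{Core}(w+\delta)=\{y\in\mathrm{Core}(w):d(y)\ge\delta\}$, which equals $Y^*$ by monotonicity. This proves (iii).

If all pairs learn, then each pair outside $F$ lies in an optimal matching and has zero slack by (3). So $y_u+y_p$ is constant on $Y^*$ for every pair. Two points of $Y^*$ then differ by some $r$ on all users and by $-r$ on all providers. Their totals agree, so $(N-L)r=0$. ∎

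## B PROOF OF THEOREM 1

Let $D_t=\sum_F\Phi_e(b_t(e))$.

**Lemma B.1.** *Suppose that the platform is stable and $B_T=o(T)$. Then:*

*(i) $\hat w_t\to w$, $W(\nu_t)\to W(w)$, and $b_t$ is bounded;*

*(ii) $b_t(e)\to0$ for $e\notin F$, and $\liminf D_t\ge J^*$;*

*(iii) $\bar U_T-\frac1T\sum_{t\le T}y_t\to0$.*

*Proof.* At most $|E|\sqrt t$ steps match a pair that has fewer than $\sqrt t$ samples. The average subsidy over the other steps in $[t/2,t]$ is $o(1)$. So we can choose $\tau=\tau(t)\in[t/2,t]$ at which $S_\tau=o(1)$ and all pairs of $M_\tau$ have at least $\sqrt t$ samples. By (1),
$$W(\nu_\tau)\le\nu_\tau(M_\tau)+S_\tau=w(M_\tau)+o(1)\le W(w)+o(1).$$
A single pair is a matching and sample means are bounded, so $b_\tau$ is bounded. Hence $n_e(\tau)\ge cs_\tau$ for every pair with a learner, and $\hat w_t\to w$.

Next, $n_e(t)\ge n_e(\tau)$ and $s_\tau/s_t\to1$. Also $g_e(rx)-g_e(x)\to0$ as $r\to1$, uniformly in $x\ge c$. Thus $\nu_t\le\nu_\tau+o(1)$ in every coordinate. Since $\nu_t\ge w-o(1)$, we obtain (i).

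Every limit point of $b_t$ now satisfies the hypothesis of Lemma A.1(ii), which gives (ii).

Finally, the gap between an agent's reported and true reward is bounded. It is $o(1)$ on all steps $t\le T$ except the at most $|E|\sqrt T$ steps that match a pair with fewer than $\sqrt T$ samples. This gives (iii). ∎

For $e\in F$, let $x^*_e=g_e^{-1}(\delta_e)$ and
$$\Psi_e(x)=\int_{x_e^*}^x(\delta_e-g_e(\xi))\,d\xi .$$
This function is convex and nonnegative, and it vanishes only at $x_e^*$. Define the potential
$$V_T=\sum_{t<T}\big[\Delta(M_t)-\delta(M_t)\big]+s_T\sum_{e\in F}\Psi_e\big(n_e(T)/s_T\big).$$
By (3), all of its terms are nonnegative. Let $K_T$ count the steps $t<T$ at which $M_t$ is not optimal.

**Lemma B.2.** *If the platform is stable and $B_T=O(s_T)$, then $K_T=O(s_T)$ and*
$$V_T+\sum_{t=3}^T(s_t-s_{t-1})(D_t-J^*)\le B_T+o(s_T). \tag{5}$$

*Proof.* The formula for the integral of an inverse function gives
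$$\partial_n\big[s\Psi_e(n/s)\big]=\delta_e-g_e(n/s),\qquad \partial_s\big[s\Psi_e(n/s)\big]=\Phi_e(\delta_e)-\Phi_e(g_e(n/s)).$$
We pass from $V_t$ to $V_{t+1}$ by first recording $M_t$ and then advancing $s_t$ to $s_{t+1}$.

Recording an optimal matching changes nothing. Recording any other matching adds
$$\Delta(M_t)-\sum_{e\in M_t\cap F}\int_{n_e(t)}^{n_e(t)+1}g_e(\xi/s_t)\,d\xi=\Delta(M_t)-b_t(M_t)+o(1).$$
Here we used $n_e(t)\ge cs_t$ and Lemma B.1(ii). By Lemma B.1(i) and (1), this equals $W(\nu_t)-\nu_t(M_t)+o(1)\le S_t+o(1)$.

The derivative in $s$ is increasing in $s$. So advancing the clock adds at most $(s_{t+1}-s_t)(J^*-D_{t+1})$. Summing over $t$, the left side of (5) is at most $B_T+o(K_T)+O(1)$.

Since $\Psi_e'(x)\to\delta_e$ as $x\to\infty$, we have $\Psi_e(x)\ge\delta_ex/2-C$. Therefore
$$V_T\ge R_T/2-Cs_T\ge cK_T-Cs_T .$$
The sum in (5) is at least $-o(s_T)$ by Lemma B.1(ii). Hence $K_T=O(s_T)$, and (5) follows. ∎

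*Proof of Theorem 1.* If $B_T=o(s_T)$, then (5) and Lemma B.1(ii) give $V_T=o(s_T)$. Each part of $V_T$ is nonnegative, so
$$n_e(T)/s_T\to x_e^*\quad(e\in F),\qquad R_T/s_T\to\sum_F\delta_ex_e^* .$$
For UCB, this is (c). It also shows that $b_t\to\delta$, so $\nu_t\to w+\delta$. Now (4) and Lemma A.1(iii) give (b), as well as
$$\operatorname{dist}(y_t,Y^*)\le C\big(S_t+|\nu_t-w-\delta|\big).$$
Part (a) follows from this bound, the convexity of $Y^*$, and Lemma B.1(iii). ∎

## C PROOF OF THEOREM 2

From now on the bonuses are those of UCB. In this section the hypotheses of Theorem 2 are in force.

**Regular markets.** Almost every $w$ has a unique optimal matching $M^*$. A core point is then described by numbers $z_i\in[0,w_i]$ for $i\in M^*$. The user in $i$ receives $z_i$, the provider receives $w_i-z_i$, and unmatched agents receive zero.

The slacks on $F$ are $Az$ plus a linear function of $w$. Here $A_{ei}$ is $1$ if $e$ contains the user of $i$, is $-1$ if $e$ contains the provider of $i$, and is $0$ otherwise. The rows belonging to an unmatched user show that $A$ has full column rank.

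Let $z^*$ describe $y^*$, and put $m=A^\top x^*$ and $I=\{i:0<z_i^*<w_i\}$. The gradient of $J$ at $z^*$ is $-m$. The optimality conditions are therefore
$$m_i=0\ \text{ on }I,\qquad m_i\le0\ \text{ if }z_i^*=0,\qquad m_i\ge0\ \text{ if }z_i^*=w_i .$$
Call $w$ *regular* if $M^*$ is unique and $m_i\ne0$ for all $i\notin I$.

**Lemma C.1.** *Almost every $w$ is regular. Near a regular $w$, the sets $M^*$ and $I$ are constant, and $y^*,\delta,x^*,m$ are smooth functions of $w$.*

*Proof.* Fix $M^*$, the set $I$, the endpoint taken by each other $z_i^*$, and an index $j\notin I$ with $m_j=0$. Any corresponding $w$ is a smooth function of $(w_i)_{i\in M^*}$, $z^*_I$ and $x^*$, because $w_e=y^*_u+y^*_p-\beta_e/\sqrt{x^*_e}$ on $F$. The vector $x^*$ obeys $|I|+1$ independent linear equations. The parameters thus have dimension $|M^*|+|F|-1=|E|-1$, so their image is null. There are finitely many such cases.

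At a regular $w$, apply the implicit function theorem to the equations $m_I=0$, holding the other $z_i$ at their endpoints. The Jacobian in $z_I$ is $-A_I^\top GA_I$, where $G=\operatorname{diag}(2\beta_e^2/\delta_e^3)$, and it is invertible. The remaining optimality conditions are strict, so they persist. ∎

**Lemma C.2.** *Almost surely, every sample mean $\bar X_n$ is eventually within $n^{-1/3}$ of its mean. Moreover, for each $\theta>0$ there is $C_\theta$ such that, for all large $n'\le n$,*
$$n\,|\bar X_n-\bar X_{n'}|\le\theta(n-n')+C_\theta\log n .$$

*Proof.* The first claim follows from the sub-Gaussian tail bound and the Borel–Cantelli lemma. For the second, let $Z_n$ be the centered partial sums, with variance proxy $\sigma^2$. Then
$$\mathbb P\big(|Z_n-Z_{n'}|>\tfrac\theta2(n-n')+C_\theta\log n\big)\le2n^{-\theta C_\theta/\sigma^2}.$$
For large $C_\theta$, this is summable over all $n'\le n$. Finally, $n(\bar X_n-\bar X_{n'})=Z_n-Z_{n'}-(n-n')Z_{n'}/n'$, and $Z_{n'}/n'\to0$. ∎

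The main step is to show that the counts follow the estimates closely. Below, $n(t)$ denotes the vector of counts on $F$.

**Lemma C.3.** *If $w$ is regular, then $n(t)=s_t\,x^*(\hat w_t)+O(\log s_t)$ almost surely.*

*Proof.* Fix a large $t$, and put $s=s_t$ and $\bar w=\hat w_t$. Let $\bar z,\bar\delta,\bar x,\bar m$ be the quantities of the market $\bar w$. For $\tau\in[\sqrt t,t]$, define
$$q(\tau)=n(\tau)-s_\tau\bar x,\qquad H(\tau)=\sum_F\bar\delta_e\Big(\sqrt{n_e(\tau)}-\sqrt{s_\tau\bar x_e}\Big)^2,\qquad Q(\tau)=\sqrt{sH(\tau)} .$$
By Theorem 1, $q(\tau)=o(s)$ uniformly on this range. Hence $c|q|\le Q\le C|q|$.

Consider a window $[\tau_0,t]\subseteq[\sqrt t,t]$, and put
$$h=s-s_{\tau_0},\qquad k=\sum_F\big(n_e(t)-n_e(\tau_0)\big),\qquad \eta=\frac1s+\max_{\tau_0\le\tau\le t}|\hat w_\tau-\bar w| .$$
Pairs in $M^*$ have $\tau-O(s)$ samples, so their bonuses and estimation errors are $o(1/s)$. Lemma C.2 therefore gives, for each fixed $\theta>0$ and all large $t$,
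$$s\eta\le\theta k+C_\theta\log s. \tag{6}$$

**Effect of a match.** Recording $M_\tau$ changes $H$ by
$$\sum_{e\in M_\tau\cap F}\big(\bar\delta_e-b_\tau(e)+O(1/s)\big).$$
By (3) for $\bar w$, we have $\bar\delta(M_\tau)\le\bar w(M^*)-\bar w(M_\tau)$. Since $\nu_\tau(M_\tau)\ge\nu_\tau(M^*)$, the bonuses on $M_\tau\cap F$ total at least $\bar w(M^*)-\bar w(M_\tau)-C\eta$. So the change is at most $C\eta$. It is nonzero on at most $k$ steps.

**Effect of the clock.** Let $v=b_\tau-\bar\delta$ on $F$. Advancing the clock from $s_{\tau-1}$ to $s_\tau$ changes $H$ by at most
$$(s_\tau-s_{\tau-1})\sum_F\Big(\frac{\beta_e^2}{\bar\delta_e}-\frac{\beta_e^2}{b_\tau(e)}\Big)\le(s_\tau-s_{\tau-1})\langle\bar x,v\rangle ,$$
where the inequality is convexity. We claim that, if $M_\tau=M^*$,
$$\langle\bar x,v\rangle\le-c|q(\tau)|/s+C\eta. \tag{7}$$

For $i=(u,p)\in M^*$, put $\zeta_i=\min\{y_\tau(u),\bar w_i\}-\bar z_i$, and let $r=A\zeta-v$. The payoffs described by $\bar z+\zeta$ in the market $\bar w$ are within $C\eta$ of $y_\tau$. Stability therefore gives $r\ge-C\eta$ in every coordinate. Regularity gives $\bar m_i\zeta_i\le-c|\zeta_i|$ for $i\notin I$, while $\bar m_I=0$. Consequently,
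$$\langle\bar x,v\rangle=\langle\bar m,\zeta\rangle-\langle\bar x,r\rangle\le-c\big(|\zeta_{I^c}|+|r|\big)+C\eta. \tag{8}$$

Both members of a pair $i\in I$ have positive limiting payoffs. Unmatched agents receive zero under budget balance, so both members are matched at all large steps. The difference of their total sample counts, which is $(A^\top n(\tau))_i$, is thus eventually constant. As $\bar m_I=0$, we get $A_I^\top q=O(1)$.

By the mean value theorem, $v_e=-\kappa_eq_e/s$ with $c\le\kappa_e\le C$. Hence
$$c|q|^2/s\le-\langle q,v\rangle=-\langle q,A\zeta-r\rangle\le C|\zeta|+C|q|\big(|\zeta_{I^c}|+|r|\big).$$
Full column rank gives $|\zeta|\le C|v+r|\le C(|q|/s+|r|)$. If $|q|\ge1$, dividing by $|q|$ yields
$$|\zeta_{I^c}|+|r|\ge c|q|/s-C/s .$$
This also holds trivially if $|q|<1$. Together with (8), it proves (7).

Only $O(s)$ steps have $M_\tau\ne M^*$, and each advances the clock by $O(t^{-1/2})$. They are negligible in the clock terms. Summing both effects, we obtain a constant $\kappa>0$, independent of the window, such that
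$$Q(t)^2-Q(\tau_0)^2\le-4\kappa\sum_{\tau_0<\tau\le t}(s_\tau-s_{\tau-1})Q(\tau)+Cs\eta(h+k)+o(1). \tag{9}$$

**Choice of window.** Let $\rho=Q(t)$. Take $\tau_0$ to be the last $\tau\in[\sqrt t,t]$ with
$$Q(\tau)\le\kappa(s-s_\tau)+\rho/2 .$$
It exists because $Q(\lceil\sqrt t\rceil)=o(s)$. The reverse inequality holds after $\tau_0$, so the sum in (9) is at least $\kappa h^2/2+\rho h/2-o(1)$. Also $Q(\tau_0)\le\kappa h+\rho/2$, and so
$$k\le C\big(h+|q(t)|+|q(\tau_0)|\big)\le C(h+\rho).$$
Substituting these bounds and (6) into (9) gives
$$\tfrac34\rho^2+\kappa^2h^2\le C\big(\theta(h+\rho)+C_\theta\log s\big)(h+\rho)+o(1),$$
where $C$ does not depend on $\theta$. For a small fixed $\theta$, this forces $h+\rho=O(\log s)$. ∎

*Proof of Theorem 2.* Let $w$ be regular. Lemma C.3 gives
$$\nu_t=\hat w_t+\delta(\hat w_t)+O(\log s_t/s_t).$$
Apply Lemma A.1 to the market $\hat w_t$ and use (4). This gives $y_t=y^*(\hat w_t)+O(\log s_t/s_t)$.

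**Upper bounds.** Put $s=s_T$. Consider two platforms, possibly the same one, and times $t,t'\in[T/s,T]$. Primes refer to the second platform. Both $s_t$ and $s_{t'}$ equal $s+O(\log s)$. By Lemmas C.1–C.3,
$$|n(t)-n'(t')|\le Cs|\hat w_t-\hat w'_{t'}|+C\log s\le C\theta|n(t)-n'(t')|+C'_\theta\log s .$$
Taking $\theta$ small gives
$$|n(t)-n'(t')|=O(\log s),\qquad|\hat w_t-\hat w'_{t'}|=O(\log s/s). \tag{10}$$
Steps before $T/s$ contribute $O(1/s)$ to the average of $y_t$. That average is within $O(T^{-1/3})$ of $\bar U_T$, by Lemma C.2 and $K_T=O(s)$. This proves (a) and the upper bound in (b).

**Lower bound.** At a step with $M_t=M^*$, let $\gamma_t=\nu_t(M^*)-\max_{M\ne M^*}\nu_t(M)$. Lower the report of one pair in $M^*$ by $\gamma_t$. Then $M^*$ remains optimal. Take a core point of the lowered market and add $\gamma_t$ to either member of the pair. Both results lie in $\mathrm{Core}(\nu_t)$. So the two extreme platforms differ by at least $\gamma_t$ for every agent in $M^*$, always in the same direction.

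All pairs of $M^*$ have positive value, so proper subsets of $M^*$ eventually trail it by a constant. By (10), the interval $[T/2,T]$ therefore has $O(\log s)$ steps with $M_t\ne M^*$. These cut the interval into $O(\log s)$ runs on which $M_t=M^*$.

Let $t$ lie in a run that ends at $t_1$. Between $t$ and $t_1$, each report on $F$ rises by at least $c(t_1-t)/(Ts)$. The reports on $M^*$ change by $O(T^{-1/3})$. Since $M^*$ is still a best matching at $t_1$,
$$\gamma_t\ge c(t_1-t)/(Ts)-CT^{-1/3}.$$
By Cauchy–Schwarz, the squared run lengths sum to at least $cT^2/\log s$. Hence $\sum_t\gamma_t\ge cT/(s\log s)$, which completes (b).

**Fluctuations.** For $e\in F$, we have $n_e(T)/s\to x^*_e$. By the argument of Anscombe (1952), namely Kolmogorov's maximal inequality, the centered reward sums at $n_e(T)$ and at $\lfloor sx_e^*\rfloor$ differ by $o(\sqrt s)$ in probability. So $\sqrt s(\hat w_T-w)$ converges on $F$ to independent centered Gaussians with variances $\mathrm{Var}_e/x_e^*$, where $\mathrm{Var}_e$ is the variance of the pair's total reward. On $M^*$ it converges to zero.

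Part (a) and the delta method give the Gaussian limit. The derivative of $z_I^*$ in $w_F$ is $(A_I^\top GA_I)^{-1}A_I^\top G$. It has full row rank, which gives the positive variances. ∎

## D PROOF OF THEOREM 3

For UCB, we have
$$\Psi_e(x)=\delta_ex-2\beta_e\sqrt x+\beta_e^2/\delta_e,\qquad D_T=\sum_F\beta_e\sqrt{n_e(T)/s_T}.$$

**(a) Necessity.** We may assume $B_T=O(s_T)$, so Lemmas B.1 and B.2 apply. The average of $y_t$ over $(T/2,T]$ tends to $y$. On this interval, $b_t\ge b_T-o(1)$. Averaging the stability constraints therefore gives $\limsup_Tb_T(e)\le d_e(y)$.

Let $\lambda^T_M$ be the number of plays of $M\neq M^*$ before $T$, divided by $s_T$. These vectors are bounded, and $n_e(T)/s_T=x_e(\lambda^T)+o(1)$ on $F$. So $d_e(y)>0$ on $F$, and every limit point of $\lambda^T$ is feasible in (2). Hence
$$R_T/s_T-D_T\ge\Gamma(y)-o(1).$$

Let $\bar D_T=s_T^{-1}\sum_{t=3}^T(s_t-s_{t-1})D_t$. Since $V_T/s_T=R_T/s_T-2D_T+J^*+o(1)$, inequality (5) yields
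$$B_T/s_T\ge\Gamma(y)+\bar D_T-D_T-o(1).$$
The sequence $\bar D_T$ is bounded and satisfies
$$\bar D_T-\bar D_{T-1}=\frac{s_T-s_{T-1}}{s_{T-1}}\,(D_T-\bar D_T).$$
The coefficients on the right have a divergent sum. So $\liminf(D_T-\bar D_T)\le0$, which proves (a).

**(b) Sufficiency.** The platform recovers $\hat w_t$ from the reports and counts. At step $t$, it does the following.

1. It computes a minimizer $\lambda^t$ of (2) for the market $\hat w_t$ and the target $f(\hat w_t)$. It sets $\lambda^t=0$ if the optimal matching is not unique, if the program is infeasible, or if $\|\lambda^t\|_1>\log t$.
2. It updates the quotas $\Lambda(t)=\sum_{2\le\tau\le t}(s_\tau-s_{\tau-1})\lambda^\tau$.
3. If some $M$ has been forced fewer than $\lfloor\Lambda_M(t)\rfloor$ times, it *forces* one such $M$. Otherwise the step is *free*, and it plays a maximizer of $\nu_t$.
4. It sets payments so that $y_t$ is the point of $\mathrm{Core}(\nu_t)$ nearest to $f(\hat w_t)$.

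This platform is stable. Its subsidy is $S_t=W(\nu_t)-\nu_t(M_t)$, which vanishes on free steps. There are at most $s_T^2$ forced steps, each costing $O(\sqrt{s_T})$. So Lemma B.1 applies and $\hat w_t\to w$.

Let $y=f(w)$. The minimizers of (2) form a compact convex set $\mathcal L$. By strict convexity, $x(\lambda)$ has a single value $x^y$ on $\mathcal L$. For markets near $w$, the gaps are bounded below and the constraint levels are continuous. So the minimizers are uniformly bounded, and a feasible point for $w$ becomes feasible for $\hat w_t$ after scaling by $1+o(1)$.

It follows that $\lambda^t$ approaches $\mathcal L$. By convexity, so does $\Lambda(t)/s_t$. The total quota grows by less than one per step, so each $M$ has been forced $\Lambda_M(t)+O(1)$ times. Thus each $e\in F$ has $(x^y_e+o(1))s_t$ forced samples.

Put $b^y_e=\beta_e/\sqrt{x_e^y}$ on $F$ and $b^y_e=0$ on $M^*$. Then $b^y\le d(y)$ and $b_t\le b^y+o(1)$. On a free step, (3) gives
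$$b_t(M_t)\ge\Delta(M_t)-o(1)\ge b^y(M_t)-o(1).$$
So $b_t(e)=b_e^y+o(1)$ for each $e\in M_t$. Whenever $e\in F$ is played freely, it therefore has only $o(s_t)$ free samples so far.

We conclude that $\nu_t\to w+b^y$. Since $y\in\mathrm{Core}(w+b^y)$, bound (4) gives $y_t\to y$, and Lemma B.1(iii) gives $\bar U_T\to y$. A forced play of $M$ costs $\Delta(M)-b^y(M)+o(1)$. For every $\lambda\in\mathcal L$,
$$\sum_M\lambda_M\big(\Delta(M)-b^y(M)\big)=\sum_M\lambda_M\Delta(M)-\sum_F\beta_e\sqrt{x^y_e}=\Gamma(y).$$
Hence $B_T/s_T\to\Gamma(y)$.

**(c) Zero price.** Let $\lambda$ be feasible, and write $x=x(\lambda)$. By (3) and $\Psi_e\ge0$,
$$\sum_M\lambda_M\Delta(M)\ge\sum_F\delta_ex_e\ge2\sum_F\beta_e\sqrt{x_e}-J^* .$$
Feasibility gives $\sum_F\beta_e\sqrt{x_e}\ge J(y)$, so $\Gamma(y)\ge J(y)-J^*$.

If $y\in Y^*$, consider the budget-balanced platform that picks the point of $\mathrm{Core}(\nu_t)$ nearest to $y$. It has $\bar U_T\to y$ by Theorem 1(b) and Lemma B.1(iii). Part (a) then gives $\Gamma(y)=0$. ∎

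## E PROOFS FOR THE EXAMPLE SETTINGS (SECTION 5)

*Proof of Proposition 4.* Since $w\ge0$ and $M^*$ is unique, $M^*$ matches every provider. Let $u_0$ be an unmatched user. For every provider $p$,
$$y^*_p=w_{(u_0,p)}+\delta_{(u_0,p)}>0 .$$
All slacks outside $M^*$ are positive. Moving a small amount from $p$ to her partner therefore stays in the core. So $y^*$ gives each matched user strictly less than her largest core payoff, and Theorem 1 gives linear regret.

Suppose that all matched users had positive payoffs. Move the same small amount from each of them to her partner. This raises the slacks of the unmatched users and leaves all other slacks unchanged. It lowers $J$, a contradiction. ∎

*Proof of Proposition 5.* Add an index $0$, and represent payoffs by vectors $z$, up to a common constant, through $y_u=z_u-z_0$ and $y_p=z_0-z_p$. Fix an optimal matching. The core consists of the payoffs that are nonnegative, have nonnegative slacks, have zero slack on that matching, and vanish on its unmatched agents. Each of these constraints bounds a difference $z_i-z_j$.

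Hence the core is closed under coordinatewise maximum $\vee$ and minimum $\wedge$ of representatives. For each pair, the slacks at $z\vee z'$ and $z\wedge z'$ lie between those at $z$ and $z'$, and they have the same sum.

(a) Let $a$ be a user; the case of a provider is symmetric. Let $y$ minimize $J$, and let $y'$ minimize the function $J'$ obtained by raising $\beta_a$. Suppose that $y'_a<y_a$. Choose representatives with $z_a=z'_a$, so that $z_0<z_0'$. We claim that
$$J'(z\wedge z')+J(z\vee z')\le J'(z')+J(z).$$
For pairs that do not contain $a$, this holds term by term by convexity. For pairs that contain $a$, the point $z\wedge z'$ has the larger of the two slacks and $J'$ has the larger weight, so it again holds term by term.

Thus $z\wedge z'$ minimizes $J'$. But it gives $a$ the payoff $y_a\ne y'_a$, which contradicts uniqueness.

(b) Let $y\in Y^*$, and suppose that some core point $y'$ has $y'_p>y_p$. Choose representatives with $z_p=z'_p$. At $z\vee z'$, each pair containing $p$ has the larger of its two slacks.

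Let $u_0$ be unmatched in an optimal matching. She receives zero throughout the core, so the slack of $(u_0,p)$ is strictly larger at $y'$ than at $y$. In particular it is positive at $y'$, so $(u_0,p)\in F$ by (3). Every pair in $F$ contains $p$. Hence $J(z\vee z')<J(y)$, a contradiction. ∎
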